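# TOPOLOGY, NOT TUNING: WHAT LIMITS SHIFT-INVARIANT GREEN'S OPERATORS ON A VOXEL GRID

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

FFT homogenization solvers, and the neural operators modeled on them, must realize on a voxel grid a Green's operator that depends only on the direction of the wavevector. The standard shift-invariant realizations with one strain per voxel ring, violate the energy identity, or break inversion symmetry. We show that in three dimensions no such realization, designed or learned, avoids all three defects. First, for 3D elasticity, and for conduction and the Leray projection in every dimension $d\ge2$, we prove that ringing $\rho$, energy defect $\delta$ and asymmetry $\alpha$ obey $\rho+4\delta+\alpha^2\ge1-o(1)$ as the grid grows. This holds for every table of Fourier weights that is roughly correct on a fixed low-frequency shell, including such tables obtained by linearizing shift-equivariant networks of any width and depth. For $d\le3$ and the identity reference medium, every point of the trade-off surface is attained. Second, we identify the underlying obstruction in real K-theory. Elasticity in dimension $d\ge2$ has a shift-invariant, inversion-symmetric variational scheme with one strain per voxel and no spurious singularity exactly when $d=2$, $4$ or $8$. Third, we find the least number of strains per voxel that permits such a scheme with the full symmetry of the grid. It is one for plane elasticity, two for 3D elasticity, four for plane conduction and six for 3D conduction. Explicit stencils attain all four values.

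## 1 INTRODUCTION

The Eshelby–Green operator of FFT homogenization (Moulinec & Suquet, 1998) has a symbol $\Gamma^0(n_k)$ that depends only on $n_k=k/|k|$. Anonymous (2027) show that linear mode-truncating networks cannot approximate such a symbol. They remove this floor with a layer that acts by direction at every frequency, and propose learning the Green's operator inside the solver. One difficulty survives. At the Nyquist modes a single grid frequency stands for several directions, and they set the symbol to zero there (their Remark 20).

Zeroing restores the projector identity but leaves a jump in the symbol, and the jump produces ringing. A long line of work has looked for a better choice. Central and rotated differences produce checkerboards (Müller, 1996; Willot, 2015). One-sided differences give asymmetric fields around symmetric inclusions (Willot et al., 2014). Filtered operators cease to be projections (Brisard & Dormieux, 2012). Finite elements remove the artifacts by storing several strains per voxel (Leute et al., 2022). Learning searches a far larger space than these designs, so one may hope that it contains an operator with none of the defects.

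We show that in three dimensions it does not. The defects can be exchanged for one another, at exact rates:

$$\underbrace{\rho}_{\text{ringing}}\;+\;\underbrace{4\delta}_{\text{energy defect}}\;+\;\underbrace{\alpha^2}_{\text{asymmetry}}\;\ge\;1-o(1).\tag{1}$$

The frequencies of a grid form a torus, and the direction dependence of $\Gamma^0$ is a topological defect at its origin. A symmetric projection that is correct at low frequency must place a compensating defect somewhere else. No stencil, displacement field or architecture enters this argument.

All our results concern schemes that commute with voxel shifts and store all strain components together.

- We prove (1) on finite grids for every table with one strain per voxel that is roughly correct at low frequency, whenever the continuum problem has an odd number of unknown fields. For conduction with $d\le3$ and for 3D elasticity, with the identity reference, the whole trade-off surface is attained (§3).
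- We show that a symmetric variational scheme with one strain per voxel and no spurious singularity requires the number of unknowns to be divisible by a Radon–Hurwitz number. Given enough strain components, this condition is sufficient. For elasticity the admissible dimensions $d\ge2$ are exactly $2,4,8$ (§4).
- We determine how many strains per voxel such a scheme needs under the full square or cubic symmetry, for conduction and elasticity. In 3D elasticity two suffice, on an eight-node stencil (§5).

## 2 GREEN'S OPERATORS ON A GRID

**The continuum operator.** Let $d\ge2$, and let $A(k):\mathbb R^p\to\mathbb R^m$ be linear in $k\in\mathbb R^d$ and injective for $k\ne0$. It maps $p$ unknown fields to $m$ strain components. For conduction, $p=1$ and $A(k)u=ku$. For elasticity, $p=d$ and $A(k)u=\operatorname{sym}(k\otimes u)$.

We use coordinates on $\mathbb R^m$ that are orthonormal for the energy of the reference medium, which may be anisotropic. The reference stiffness is then $I$, and $\Gamma^0(n)$ is the orthogonal projection onto the range of $A(n)$. It is real and even in $n$. The *identity reference* is the one whose energy is the Euclidean or Frobenius norm. The Leray projector is $I-\Gamma^0$ for conduction with that reference, and our results apply to it by taking complements.

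**Tables.** The wavevectors of an $N^d$ grid are the multiples of $h=2\pi/N$ in the torus $\mathbb T^d=\mathbb R^d/2\pi\mathbb Z^d$, represented in $(-\pi,\pi]^d$. A *table* assigns to each of them a matrix $\Gamma(k)\in\mathbb C^{m\times m}$, with $\Gamma(-k)=\overline{\Gamma(k)}$. Tables at different resolutions need not be related. Fix $r\in(0,\tfrac12]$, as small as desired. A table is *consistent* if

$$\|\Gamma(k)-\Gamma^0(n_k)\|_{\rm op}\le\tfrac14\qquad\text{for } r\le|k|\le4r.\tag{2}$$

**Nonlinear solvers have tables.** Consider any map $C\mapsto\varepsilon(C)$ from voxel stiffnesses to voxel strains that commutes with shifts and is differentiable at $C\equiv I$. Examples are FFT solvers, their learned variants, and spectral networks with smooth activations and no positional input. The strain $\bar\varepsilon=\varepsilon(I)$ is constant, and we assume it is nonzero. Fix a linear map $H$ from vectors to symmetric matrices with $H(\tau)\bar\varepsilon=\tau$. Then

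$$\varepsilon\big(I+tH(\tau)\big)=\bar\varepsilon-t\,\Gamma\tau+o(t)$$

for a real convolution $\Gamma$. Its symbol is the table of the solver.

**Asymmetry.** Replacing $C(x)$ by $C(-x)$ replaces the exact strain $\varepsilon(x)$ by $\varepsilon(-x)$, whatever the anisotropy. The first-order failure of this symmetry is

$$\alpha:=\max_k\|\Gamma(k)-\Gamma(-k)\|_{\rm op}.$$

**Energy defect.** The exact stress $\sigma=C\varepsilon$ satisfies the Hill–Mandel identity $\langle\sigma\cdot\varepsilon\rangle=\langle\sigma\rangle\cdot\langle\varepsilon\rangle$. For a solver and a mean-zero $\tau$, the two sides differ by $t^2\langle\Gamma\tau\cdot(\Gamma\tau-\tau)\rangle+o(t^2)$. The largest violation, relative to $t^2\langle|\tau|^2\rangle$, is

$$\delta:=\max_{k\ne0}\big\|\Gamma(k)^*\Gamma(k)-\tfrac12\big(\Gamma(k)+\Gamma(k)^*\big)\big\|_{\rm op}.$$

A *variational* scheme minimizes the voxel energy over a fixed subspace of strain fluctuations. Its table consists of orthogonal projections, so $\delta=0$.

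**Ringing.** Fix a smooth even high-pass filter $\psi:\mathbb T^d\to[0,1]$ that vanishes near $0$ and equals $1$ for $|k|\ge r$. The high-frequency response to a single voxel is

$$G(x)=N^{-d}\sum_k\psi(k)\Gamma(k)e^{ik\cdot x}.$$

Summing over $x_3,\dots,x_d$ gives the response $g(x_1,x_2)$ to a fiber one voxel thick. Define

$$\rho:=\frac{2\pi}{\log N}\sum_{x\in\mathbb Z_N^2}|x|_N^2\,\|g(x)\|_F^2,\qquad |x|_N^2:=\frac{N^2}{\pi^2}\sum_{i=1}^2\sin^2\frac{\pi x_i}{N}.$$

By Parseval's identity,

$$2\pi\rho\log N=\sum_{k\sim k'}\|(\psi\Gamma)(k)-(\psi\Gamma)(k')\|_F^2,\tag{3}$$

where the sum runs over the nearest-neighbor edges of the plane $k_3=\dots=k_d=0$.

The physical field of a fiber is smooth and decays like $|x|^{-2}$, so the filter removes its tail. A fixed symbol that is smooth on $\mathbb T^d\setminus\{0\}$ has $\rho=O(1/\log N)$. A value of order one signals an oscillating tail that decays as slowly as the physical field. For scale, the unfiltered physical tail in plane conduction measures $2$ in these units.

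## 3 WHAT ONE STRAIN PER VOXEL CANNOT DO

Proofs are collected in Appendix A.

**Theorem 1 (Three-way floor).** *Let $p$ be odd, as it is for conduction and for 3D elasticity. There are constants $C_0$ and $N_0$, depending only on $A$ and $r$, such that every consistent table with $N\ge N_0$ satisfies*

$$\rho+4\delta+\alpha^2\;\ge\;1-C_0\,\frac{\log\log N}{\log N}.$$

The theorem holds for odd $N$ too, where there are no Nyquist modes. A layer with real even weights, such as the directional layer, has $\alpha=0$. If it is consistent, no training can bring $\rho+4\delta$ below $1-o(1)$. If it is also free of ringing, its Hill–Mandel defect is at least $\tfrac14-o(1)$.

**Corollary 2 (The artifact reaches as far as the field).** *Let $p$ be odd and $c>0$. Consistent tables with $4\delta+\alpha^2\le1-c$ satisfy, for large $N$,*

$$\sum_x|x|^d\,\|G(x)\|_F^2\ge c'\log N,$$

*where $|x|$ is the periodic distance to $0$ and $c'=c'(c,d)>0$. In particular, $G(x)=o(|x|^{-d})$ cannot hold uniformly in $N$.*

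For a variational scheme this is not only a weak-contrast effect. When a single voxel differs from the reference, the polarization is supported on that voxel. The strain fluctuation is then the kernel of $\Gamma$ applied to one vector, at any contrast.

**Theorem 3 (The whole surface is attained).** *Consider conduction with $d\in\{2,3\}$, or elasticity with $d=3$, with the identity reference. For all $\rho_0,\delta_0,\alpha_0\ge0$ with $\rho_0+4\delta_0+\alpha_0^2=1$ there are tables, exact for $0<|k|\le2$, such that $(\rho,\delta,\alpha)\to(\rho_0,\delta_0,\alpha_0)$ as $N\to\infty$.*

Table 1 places the classical choices on this scale. One-sided differences and smooth filters already sit at corners of the optimal surface.

*Table 1: Plane conduction with the identity reference, for small $r$ and $N\to\infty$. Entries follow from the symbols and (3). Each spurious zero of the central or rotated gradient contributes $2$ to $\rho$.*

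| Green's operator | $\rho$ | $4\delta$ | $\alpha^2$ |
|---|---|---|---|
| $\Gamma^0$ with Nyquist modes zeroed | $\asymp N/\log N$ | 0 | 0 |
| Central differences | 6 | 0 | 0 |
| Rotated differences | 2 | 0 | 0 |
| $\Gamma^0$ times a smooth cutoff | 0 | 1 | 0 |
| One-sided differences | 0 | 0 | 1 |
| Theorem 3 with $\rho_0=1$ | 1 | 0 | 0 |

## 4 WHEN THE OBSTRUCTION VANISHES

We now ask when all three defects can be absent. We use one symbol for all resolutions and allow $q$ strains per voxel, attached to points with positive quadrature weights. Let $\Pi$ be the orthogonal projection of the weighted space $\mathbb C^q$ onto the constants.

**Definition 4 (Clean scheme).** *A clean $q$-point scheme is a continuous map $\Gamma$ from $\mathbb T^d\setminus\{0\}$ to the orthogonal projections on $\mathbb C^m\otimes\mathbb C^q$ such that $\Gamma(-k)=\overline{\Gamma(k)}$ and*

$$\Gamma(k)=\Gamma^0(n_k)\otimes\Pi+\Gamma_\perp+o(1)\qquad(k\to0).\tag{4}$$

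*Here $\Gamma_\perp$ is a fixed orthogonal projection with $\Gamma_\perp(I\otimes\Pi)=0$. The scheme is symmetric under a group of grid symmetries if the group permutes the $q$ points, preserves their weights, and satisfies $\Gamma(gk)=T_g\Gamma(k)T_g^{-1}$. The matrix $T_g$ combines the action of $g$ on strains with its permutation of the points.*

A discontinuity at some $k\ne0$ would make the response near that frequency non-summable in space. A direction-dependent $\Gamma_\perp$ would be a second long-range field, carried by the differences between the points. The definition excludes both. For $q=1$ we have $\Gamma_\perp=0$, and inversion symmetry means $\Gamma(-k)=\Gamma(k)$.

Let $a_d=2^{\varphi}$, where $\varphi$ counts the integers $0<j<d$ congruent to $0,1,2$ or $4$ modulo $8$. Thus $a_2,\dots,a_9=2,4,4,8,8,8,8,16$, and $a_{d+8}=16a_d$.

**Theorem 5 (Classification).**

*(a) If an inversion-symmetric clean one-point scheme exists, then $a_d$ divides $p$. The same holds for any $q$ if inversion fixes each of the $q$ points.*

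*(b) If $a_d$ divides $p$ and $m\ge p+d$, then an inversion-symmetric clean one-point scheme exists, and it can be chosen smooth away from $0$.*

*(c) For elasticity in dimension $d\ge2$, such a scheme exists if and only if $d\in\{2,4,8\}$. For conduction it exists in no dimension $d\ge2$.*

The usual explanation of checkerboards is that a centered difference annihilates the alternating mode. That argument applies equally to plane elasticity, where a clean scheme does exist. It rules out particular stencils, whereas Theorem 5 decides the question for all symbols.

## 5 SCHEMES WITH THE FEWEST POINTS

Each point costs one evaluation of the material law and one set of internal variables. The practical question is how small $q$ can be.

**Theorem 6 (Least number of strains per voxel).** *For the identity reference, the least $q$ for which a clean $q$-point scheme has the full symmetry of the square or cube is as follows.*

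| | $d=2$ | $d=3$ |
|---|---|---|
| Elasticity | 1 | 2 |
| Conduction | 4 | 6 |

The three constructions below attain these values. Each defines a subspace of compatible strains, and $\Gamma(k)$ projects onto it. The symbols are smooth away from $0$, so their high-frequency responses decay faster than any power. The subspaces can be used with any positive definite stiffness field.

**Plane elasticity, one point.** Take the strains orthogonal to

$$S(k)=\begin{pmatrix}2-2\cos k_2&-\sin k_1\sin k_2\\-\sin k_1\sin k_2&2-2\cos k_1\end{pmatrix}.\tag{5}$$

This is the classical finite-difference form of the Airy stress function.

**3D elasticity, two points.** Place displacements at the corners $x+v/2$, $v\in\{\pm1\}^3$, of the voxel centered at $x$. For a set of indices $J$ put

$$\partial_Ju(x)=\tfrac14\sum_v\Big(\prod_{i\in J}v_i\Big)u(x+v/2).$$

For $\{i,j,l\}=\{1,2,3\}$, let $D_i^\pm=\partial_i\pm\partial_{jl}$. These are the derivatives of the linear interpolants on the two inscribed tetrahedra $v_1v_2v_3=\pm1$, the stencil of Finel (2024). Define two equally weighted strains by

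$$\varepsilon^\pm_{ii}=D_i^\pm u_i,\qquad \varepsilon^\pm_{ij}=\tfrac12\big(D_i^\pm u_j+D_j^\pm u_i\big)+\gamma\,\partial_{123}u_l,\tag{6}$$

with any real $\gamma\ne0$. Without the last term, both strains miss the displacement mode $k=(\pi,\pi,\pi)$. That mode transforms under the cubic group exactly as the three shear components do, so they can carry it. The added term is of third order and vanishes on affine displacements.

**Conduction, $2d$ points.** Place the unknown at voxel centers and use one point for each face of the voxel. At that point, take the one-sided difference across the face and central differences in the other directions.

## 6 RELATED WORK

**Discrete Green's operators.** Brisard & Legoll (2014) compare several discrete operators by criteria that include oscillation and dependence on the reference medium. Leute et al. (2022) remove ringing by finite-element projection, and Finel (2024) analyzes the singular wavevectors of the rotated scheme. Two known designs lie outside our hypotheses. Staggered grids (Schneider et al., 2016) store different strain components at different places. One tetrahedron per voxel, with alternating orientation, gives up invariance under a one-voxel shift. In incompressible flow, approximate projections (Almgren et al., 1996) give up idempotence. The last term of (6) is a form of hourglass control (Flanagan & Belytschko, 1981), placed inside the strain. These works treat particular schemes, and we know of no earlier bound over all tables.

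**Lattice obstructions.** The model for our results is the fermion-doubling theorem of Nielsen & Ninomiya (1981). Real characteristic classes play a similar role for bands with space-time inversion symmetry (Ahn et al., 2019). The closest quantitative precedent is Monaco et al. (2018), where a nonzero Chern number forces Wannier functions to have an infinite second moment. Our obstruction is a torsion class of the continuum symbol on projective space. Our bound holds on finite grids, has a sharp constant, and needs neither exact symmetry nor a projection.

**Tools.** Theorem 1 uses a symmetric version of the ball construction of Sandier (1998) and Jerrard (1999). Logarithmic vortex energies on lattices were analyzed by Alicandro & Cicalese (2009). Theorem 5 combines the computation of Adams (1962) with the stable splitting of the torus, which is familiar from the classification of topological phases (Freed & Moore, 2013).

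**Spectral neural operators.** The floor of Anonymous (2027) comes from truncation, and a full-band table removes it at a given resolution. Nguyen & Schneider (2026) obtain uniform approximation by applying the continuum operator at all frequencies. Our floor concerns the grid realization and persists at full bandwidth.

## 7 LIMITATIONS AND CONCLUSION

Theorem 1 constrains a nonlinear solver through its linear response. It does not cover networks with positional inputs or strides, or those that are not differentiable at the homogeneous medium. It concerns the far field of voxel-scale features and does not prevent $L^2$ convergence on a fixed geometry. A model that only regresses strain fields may be content to pay in $\delta$. The sharpness in Theorem 3 refers to $\rho$ measured for one fiber direction. We report no experiments, and we have not analyzed (6) at infinite contrast.

Within these limits, the Nyquist ambiguity of a directional symbol is one form of an obstruction that can be moved but not removed. In 3D elasticity, a shift-invariant solver that is to be symmetric, variational and free of spurious singularities needs a second strain in each voxel, and a second strain is enough.

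## A PROOFS

### A.1 Loops of orthogonal matrices

Write $U^0(n)=I-2\Gamma^0(n)\in O(m)$ and $\ell=2\sqrt2\,\pi$.

**Lemma 7.** *(a) A loop in $O(m)$ of Frobenius length less than $\ell$ is contractible.*

*(b) Let $p$ be odd and $n(\theta)=(\cos\theta,\sin\theta,0,\dots,0)$. The loop $U^0(n(\theta))$, $0\le\theta\le\pi$, is nonzero in $H_1(O(m);\mathbb Z/2)$.*

*Proof.* (a) Translate the loop to start at $I$. All its points are then at geodesic distance less than $\sqrt2\pi$ from $I$. The geodesics from $I$ are $e^{tX}$, $0\le t\le1$, with $X$ skew, and have length $\|X\|_F$. If $e^X$ has the eigenvalue $-1$, then $X$ has eigenvalues $\pm i\theta$ with $\theta\ge\pi$, so $\|X\|_F\ge\sqrt2\pi$. The loop therefore stays among the matrices without eigenvalue $-1$. The Cayley transform identifies this set with the vector space of skew matrices.

(b) Put $U_0=U^0(n(0))$. Choose a path $Q(\theta)\in SO(m)$ with $Q(0)=I$ and $U^0(n(\theta))=QU_0Q^{-1}$. The frames $Q(\theta)A(n(0))$ and $A(n(\theta))$ span the same subspace and agree at $\theta=0$, so they always have the same orientation. Since $A(n(\pi))=-A(n(0))$ and $p$ is odd, $Q(\pi)$ reverses the orientation of the range of $\Gamma^0(n(0))$. Having determinant $1$, it also reverses that of the kernel, which is therefore nonzero.

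Let $R(\theta)$ be the rotation by $\theta$ in a plane spanned by one vector of the range and one of the kernel. Then $R(\pi)$ and $Q(\pi)$ lie in the same component of $O(p)\times O(m-p)$. Multiplying $Q$ on the right by a path in $SO(p)\times SO(m-p)$ does not change the loop, so we may assume $Q(\pi)=R(\pi)$. Now $\Lambda=QR^{-1}$ is a loop. Since $U_0R(-\theta)=R(\theta)U_0$,

$$U^0(n(\theta))\,U_0=\Lambda(\theta)\cdot R(2\theta)\cdot U_0\Lambda(\theta)^{-1}U_0.$$

Pointwise products add classes in $\pi_1(SO(m))\otimes\mathbb Z/2=H_1(SO(m);\mathbb Z/2)=\mathbb Z/2$. The two outer factors have the same class. The middle factor is a full rotation, which is the generator. □

### A.2 Proofs of the results of §3

*Proof of Theorem 1.* Work on the plane $\mathbb T^2=\{k_3=\dots=k_d=0\}$, and write $L=\log N$. There is nothing to prove if $\rho\ge1$ or $1-4\delta-\alpha^2\le1/L$. So assume that $\rho<1$ and $\lambda^2:=1-4\delta-\alpha^2>1/L$, with $\lambda>0$.

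*Step 1: a real invertible field.* Let $U=I-2\Gamma$ and $V=\operatorname{Re}U$. Then $V$ is even. For $k\ne0$ we have $\|U^*U-I\|_{\rm op}\le4\delta$ and $\|\operatorname{Im}U\|_{\rm op}\le\alpha$. For a real unit vector $v$, it follows that

$$|Vv|^2=|Uv|^2-|(\operatorname{Im}U)v|^2\ge\lambda^2.$$

Cut each grid square along the direction $(1,1)$ and extend $V$ affinely to the triangles. The extension is still even. Call a triangle *admissible* if its vertices satisfy $|k|\ge r$. For large $N$, every triangle meeting $\{|k|\ge2r\}$ is admissible.

Let $E$ be the sum of $\|V(k)-V(k')\|_F^2$ over the grid edges with both ends in $\{|k|\ge r\}$. The Dirichlet integral of a triangle is half the sum of the squared differences along its two legs. Together with (3), this gives

$$\int_{\text{admissible}}\|\nabla V\|_F^2\le E\le8\pi\rho L.\tag{7}$$

By (2), $\|V-U^0\|_{\rm op}\le\frac12$ at the grid points with $r\le|k|\le4r$. Since $U^0(n_k)$ is Lipschitz there, for large $N$ we have

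$$\|V(k)-U^0(n_k)\|_{\rm op}<1\qquad\text{whenever }2r\le|k|\le3r.\tag{8}$$

*Step 2: few triangles are bad.* Call an admissible triangle *bad* if $V$ changes by more than $\lambda/L$ in Frobenius norm along one of its legs, and *good* otherwise. By (7), there are at most $2EL^2/\lambda^2\le16\pi L^4$ bad triangles.

On a good triangle, $V$ is within $\lambda/L$ of its value at the right-angle vertex. Its least singular value is therefore at least $\lambda'=\lambda(1-1/L)$. Write the polar decomposition $V=WP$ with $W\in O(m)$. The field $W$ is continuous and even on the union of the good triangles. The skew matrix $X=W^{\mathsf T}\partial W$ satisfies

$$XP+PX=W^{\mathsf T}\partial V-(\partial V)^{\mathsf T}W.$$

Reading this in an eigenbasis of $P$ gives

$$\|\nabla V\|_F\ge\lambda'\,\|\nabla W\|_F.\tag{9}$$

*Step 3: growing discs.* Place a closed disc of radius $2h$ at the right-angle vertex of each bad triangle, and at the three nonzero fixed points of $k\mapsto-k$. This family is symmetric under $k\mapsto-k$. Its total radius is $s_0\le2h(16\pi L^4+3)$, which is less than $r/4$ for large $N$.

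A symmetric family of total radius at most $r/4$ can be covered by a disjoint symmetric family of the same total radius. Indeed, each connected component of the union lifts to the plane and fits in a disc whose radius is the sum of its radii. Replace the component by the disc of that radius concentric with its smallest enclosing disc. This rule respects the symmetry, and it lowers the number of discs unless they were already disjoint. Repeat until they are.

Make the initial family disjoint. Then dilate all discs about their centers at the same exponential rate, merging in this way whenever two touch. The total radius at time $t$ is $s_0e^t$. Stop when it reaches $r/4$, at time

$$T=\log\frac{r}{4s_0}\ge L-4\log L-C(r).$$

There are finitely many mergers, and the swept annuli have disjoint interiors.

*Step 4: some disc always carries a defect.* Fix a time at which no merger occurs. The diameters sum to at most $r/2$, so some circle $|k|=R$ with $2r\le R\le3r$ misses every disc. Let $\Omega$ be $\{|k|\ge R\}$ with the open discs removed. It is a compact surface covered by good triangles, and $k\mapsto-k$ acts freely on it. Thus $W$ descends to the surface $\Omega/\pm$. The images of its boundary loops sum to zero in $H_1(O(m);\mathbb Z/2)$.

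One boundary loop is half of the circle $|k|=R$. By (8), the segment from $V$ to $U^0$ consists of invertible matrices along this loop. Taking polar factors gives a homotopy from $W$ to $U^0$. By Lemma 7(b), the loop has nonzero class. Hence some other boundary loop has nonzero class, and by Lemma 7(a) its image has length at least $\ell$.

There are two cases. Either two distinct discs $B$ and $-B$ each have a boundary image of length at least $\ell$. Or a disc $B=-B$ has a boundary that covers the loop twice, with image of length at least $2\ell$. On a circle of radius $s$, Cauchy–Schwarz gives $s\int\|\nabla W\|_F^2\ge(\text{image length})^2/2\pi$. In both cases, writing $s_B$ for the radius of $B$,

$$\sum_{B\subset\{|k|>2r\}}s_B\int_{\partial B}\|\nabla W\|_F^2\;\ge\;\frac{2\ell^2}{2\pi}=8\pi.$$

*Step 5: summation.* Since $ds_B=s_B\,dt$, integration in time gives $\int_{\rm good}\|\nabla W\|_F^2\ge8\pi T$. By (7) and (9),

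$$\rho\ge\lambda^2\Big(1-\frac1L\Big)^2\frac TL\ge\lambda^2-C_0\frac{\log L}{L}.\qquad\square$$

*Proof of Corollary 2.* Theorem 1 gives $\rho\ge c/2$ for large $N$. Write $x=(x',x'')$ with $x'=(x_1,x_2)\ne0$. We have $\sum_{x''}|x|^{-d}\le C_d|x'|^{-2}$ and $|x'|_N\le|x'|$. Cauchy–Schwarz then yields

$$|x'|_N^2\,\|g(x')\|_F^2\le C_d\sum_{x''}|x|^d\|G(x)\|_F^2.$$

Summing over $x'$ proves the bound. A uniform estimate $G(x)=o(|x|^{-d})$ would make the sum $o(\log N)$. □

*Proof of Theorem 3.* Begin with plane conduction, and identify $k$ with $k_1+ik_2$. Let $\wp$ be the Weierstrass function with periods $2\pi$ and $2\pi i$, and let $k_*=\pi+i\pi/2$. The even function $F=\wp-\wp(k_*)$ has a double pole at $0$ and exactly two zeros on the torus, the simple zeros $\pm k_*$.

On $|k|<\pi$ the function $k^2F$ is holomorphic, even and zero-free. Hence $\overline F/|F|=(k/|k|)^2e^{i\phi}$ there, with $\phi$ smooth and even. Let $\chi$ be a smooth radial cutoff with values in $[0,1]$, equal to $1$ for $|k|\le2$ and to $0$ for $|k|\ge3$. Put $f=e^{-i\chi\phi}\,\overline F/|F|$, and set $f(\pm k_*)=1$.

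Choose a smooth odd function $\vartheta:\mathbb T^2\to[-\frac\pi2,\frac\pi2]$ that equals $\frac\pi2$ near $k_*$ and vanishes for $|k|\le2$. Define the Lipschitz functions $a=(\cos^2\vartheta+\rho_0\sin^2\vartheta)^{1/2}$ and $b=\alpha_0\sin\vartheta$. Set $\Gamma(0)=0$, and elsewhere $\Gamma=(I-U)/2$ with

$$U=-a\begin{pmatrix}\operatorname{Re}f&\operatorname{Im}f\\\operatorname{Im}f&-\operatorname{Re}f\end{pmatrix}+b\begin{pmatrix}0&-i\\i&0\end{pmatrix}.$$

Then $\Gamma(-k)=\overline{\Gamma(k)}$, and $\Gamma=n_k\otimes n_k$ for $0<|k|\le2$. The two matrices are Hermitian involutions that anticommute, so

$$U^*U=(a^2+b^2)I=(1-4\delta_0\sin^2\vartheta)I.$$

Also $\|\Gamma(k)-\Gamma(-k)\|_{\rm op}=|b|$. For large $N$, therefore, $\delta=\delta_0$ and $\alpha=\alpha_0$.

Away from $\pm k_*$ the function $\psi\Gamma$ is Lipschitz and contributes $O(1)$ to (3). At a small distance $s$ from either point, $\|\nabla\Gamma\|_F^2=\rho_0/(2s^2)+O(1/s)$ and $\nabla^2\Gamma=O(s^{-2})$. The two forward edges at a grid point with $s\ge4h$ thus contribute

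$$\frac{\rho_0h^2}{2s^2}+O\Big(\frac{h^2}s+\frac{h^3}{s^3}\Big).$$

The boundedly many closer points contribute $O(1)$. Each zero gives $\pi\rho_0\log N+O(1)$ in total, so $\rho\to\rho_0$.

For $d=3$ and $k_3\ne0$, use $\Gamma^0(n_k)$ with the Nyquist modes zeroed. These entries contribute nothing to $\rho$, $\delta$ or $\alpha$. On the plane $k_3=0$, the conduction symbol is the plane symbol plus a zero block, and we use the table above.

On the same plane, the elastic symbol is the orthogonal sum of three blocks: plane conduction on $(\varepsilon_{13},\varepsilon_{23})$, zero on $\varepsilon_{33}$, and plane elasticity. Use the table above on the first block and zero on the second. On the third, project onto the orthogonal complement of $\chi\,k^\perp\otimes k^\perp+(1-\chi)I$. This matrix is even and has positive trace for $k\ne0$. The projection is therefore real, even, smooth away from $0$, and exact for $|k|\le2$. It does not change the three limits. □

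### A.3 Proof of Theorem 5

We use three classical facts.

1. The reduced group $\widetilde{KO}(\mathbb{RP}^{d-1})$ is cyclic of order $a_d$ and is generated by $[\mathcal L]-1$, where $\mathcal L$ is the tautological line bundle (Adams, 1962, Theorem 7.4).
2. If $a_d$ divides $p$, there are real $p\times p$ matrices $c(k)$, linear in $k\in\mathbb R^d$, with $c(k)^{\mathsf T}c(k)=|k|^2I$ (the Hurwitz–Radon theorem).
3. The space of injective real $m\times p$ matrices retracts onto a Stiefel manifold and is $(m-p-1)$-connected.

*(a)* Inversion acts on strains by a sign. If it fixes the points, then $\Gamma(-k)=\Gamma(k)$, so $\Gamma$ is real. Its range defines a real vector bundle $\mathcal E$ on $K\setminus\{0\}$, where $K=\mathbb T^d/\pm$.

Let $F_j\subset K$ be the image of the Nyquist face $\{k_j=\pi\}$. Put $Y_j=F_1\cup\dots\cup F_j$, with $Y_0=\emptyset$ and $Y=Y_d$. These are subcomplexes of a finite cell structure on $K$.

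We claim that restriction $KO(K)\to KO(Y)$ is onto. Setting $k_j$ equal to $\pi$ commutes with $k\mapsto-k$. It retracts the pair $(K,Y_{j-1})$ onto $(F_j,F_j\cap Y_{j-1})$. By excision, the map

$$KO^*(K,Y_{j-1})\to KO^*(Y_j,Y_{j-1})\cong KO^*(F_j,F_j\cap Y_{j-1})$$

is therefore onto in every degree. The exact sequence of the triple shows that $KO^*(K,Y_j)\to KO^*(K,Y_{j-1})$ is injective. Composing over $j$, the map $KO^*(K,Y)\to KO^*(K)$ is injective. The coboundary of the pair $(K,Y)$ thus vanishes, which proves the claim.

Identify $\mathbb{RP}^{d-1}$ with $\partial[-\pi,\pi]^d/\pm$, and let $\iota:\mathbb{RP}^{d-1}\to Y$ be reduction modulo $2\pi$. As a map into $K$ it is null-homotopic, through $k\mapsto tk$. The class of $\mathcal E|_Y$ extends to $K$ by the claim. Hence $\iota^*\mathcal E$ is zero in reduced $KO$-theory.

On the other hand, by (4) the projections $\Gamma(tk)$, $0<t\le1$, extend continuously to $t=0$. So $\iota^*\mathcal E$ is isomorphic to the range of $\Gamma^0$ plus the trivial bundle given by $\Gamma_\perp$. The map $k\otimes u\mapsto A(k)u$ identifies $\mathcal L\otimes\mathbb R^p$ with the range of $\Gamma^0$. Therefore $p([\mathcal L]-1)=0$, and $a_d$ divides $p$ by fact 1.

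*(b)* With $c$ from fact 2, the matrix $A(n)c(n)$ is injective, is even in $n$, and has the same range as $A(n)$. Since $d-1\le m-p-1$, fact 3 shows that it is null-homotopic as a map from $\mathbb{RP}^{d-1}$ to the injective matrices.

Choose a smooth homotopy that is stationary near both ends, and run it radially over $1\le|k|\le2$. This gives an even injective matrix $B(k)$, equal to $A(n_k)c(n_k)$ for $|k|\le1$ and constant for $|k|\ge2$. It is smooth on $\mathbb T^d\setminus\{0\}$. The projection onto its range is the required scheme.

*(c)* For conduction, $p=1<a_d$. For elasticity, $p=d$. We have $a_d>d$ for $d\ge9$, so $a_d$ divides $d$ only for $d=2,4,8$. For $d=4$ and $d=8$, part (b) applies because $m-p=d(d-1)/2\ge d$. For $d=2$, use the subspaces defined by (5), which are verified below. They are real, even, smooth and correct as $k\to0$, so their orthogonal projections have these properties for every reference medium. □

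### A.4 Proof of Theorem 6

*Lower bounds.* The bound for plane elasticity is trivial, and Theorem 5(c) gives $q\ge2$ for 3D elasticity. For conduction, Theorem 5(a) shows that inversion must move some point.

In the plane, the symmetry group has order $8$, so its orbits have size $1$, $2$, $4$ or $8$. Inversion is the square of a quarter turn, so it acts trivially on any orbit of size at most $2$. Hence $q\ge4$.

In three dimensions, the group is $S_4\times\{\pm I\}$, where $S_4$ is the rotation group of the cube. Let $\mathcal V\subset S_4$ be the four-group of diagonal rotations. We show that $\mathcal V$ must move some point.

Suppose that it fixes every point. It acts on the three subspaces $e_i\otimes\mathbb C^q$ by three different characters. Any subspace of $\mathbb C^3\otimes\mathbb C^q$ that is invariant under the whole group is therefore the sum of its intersections with these three. A threefold rotation permutes the intersections cyclically, so the dimension of the subspace is divisible by $3$.

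The range of $\Gamma(\pi,\pi,\pi)$ is invariant, because that wavevector is fixed by the group. The range of $\Gamma_\perp$ is invariant by (4). But the rank of $\Gamma$ is constant on the connected set $\mathbb T^3\setminus\{0\}$, and by (4) it equals $1+\operatorname{rank}\Gamma_\perp$. The two ranks cannot both be divisible by $3$.

Every nontrivial normal subgroup of $S_4$ contains $\mathcal V$, so $S_4$ acts faithfully on the points. Inversion acts nontrivially and commutes with $S_4$, whose center is trivial. Its permutation therefore lies outside the image of $S_4$, and the whole group acts faithfully. Thus $48$ divides $q!$, which forces $q\ge6$.

*Plane elasticity.* The matrix $S(k)$ in (5) is real and even, and its trace is positive for $k\ne0$. It satisfies $S(gk)=gS(k)g^{\mathsf T}$ for every symmetry $g$ of the square. Moreover $S(k)=k^\perp\otimes k^\perp+O(|k|^4)$, and the orthogonal complement of $k^\perp\otimes k^\perp$ is the range of $A(k)$. This verifies Definition 4.

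*The two displacement schemes.* Let $B(k)$ be the symbol of the real stencil that maps the unknowns to the $q$ strains. In both schemes, each strain has symbol $iA(k)+O(|k|^2)$. Since $A(n)$ is uniformly injective on the sphere, the projection onto the range of $B(k)$ satisfies (4) with $\Gamma_\perp=0$. It remains to check symmetry, and that $B(k)$ is injective for $k\ne0$, which makes the projection smooth there.

For conduction, the symmetries of the grid permute the faces and their stencils. If $k_i\ne0$, the one-sided difference $e^{ik_i}-1$ is nonzero, so $B(k)$ is injective.

For (6), every symmetry of the cube preserves or swaps the two tetrahedra, so the terms in $D^\pm$ are equivariant. The last term is equivariant under permutations of the axes. Under $\operatorname{diag}(g_1,g_2,g_3)$ with $g_i=\pm1$, the quantity $\partial_{123}u_l$ acquires the sign $g_1g_2g_3g_l=g_ig_j$, as $\varepsilon_{ij}$ does. This proves symmetry.

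For injectivity, write $s_i=\sin(k_i/2)$ and $c_i=\cos(k_i/2)$. With $\mathrm i$ the imaginary unit, the symbols are

$$\partial_i\mapsto2\mathrm i\,s_ic_jc_l,\qquad\partial_{jl}\mapsto-2c_is_js_l,\qquad\partial_{123}\mapsto-2\mathrm i\,s_1s_2s_3.$$

All of them change sign when a coordinate of $k$ increases by $2\pi$, so the range of $B(k)$ is periodic.

Suppose that $k\ne0$, $u\ne0$ and $\varepsilon^+=\varepsilon^-=0$. Subtracting the two strains gives $\operatorname{sym}(w\otimes u)=0$, where $w_i=c_is_js_l$. Hence $w=0$. There are two cases.

- If some $s_i=0$, then $c_i\ne0$, so $s_js_l=0$ and $k$ lies on a coordinate axis. There $\partial_{123}$ vanishes, and $D^+=D^-$ is a nonzero multiple of the axis vector. So $\varepsilon^\pm=\operatorname{sym}(D^\pm\otimes u)\ne0$.
- If no $s_i$ vanishes, then every $c_i$ does, and $k=(\pi,\pi,\pi)$. There $D^\pm=0$ and $\varepsilon^\pm_{ij}=-2\mathrm i\gamma\,u_l$, which is nonzero for some $l$.

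Both cases contradict $\varepsilon^\pm=0$. Hence $B(k)$ is injective for every $k\ne0$. □
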